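\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\PM}{\mathcal P_{\mathcal M}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{Gradient-Free Federated Learning on Compact Manifolds\\ Below the $\epsilon^{-3}$ Barrier: A Multiscale Approach}
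\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning (FL) on a compact Riemannian submanifold can be carried out with noisy function values alone. The projection-based algorithm of Wang et al.\ (2025) finds an $\epsilon$-stationary point with $\cO(D^3\epsilon^{-4})$ evaluations in ambient dimension $D$. The benchmark set by variance reduction is $\epsilon^{-3}$ evaluations and $\epsilon^{-2}$ communication rounds. We lower both benchmark exponents on every compact submanifold, under the assumptions of Wang et al.\ and with at most four evaluations per sample. The main tool is an estimator that stores gradient differences at all spatial scales and reuses them. In intrinsic dimension $d\ge4$, our algorithm uses $\tO(d\epsilon^{-a_d})$ evaluations, where $a_d=3-\frac{13d-20}{d^2+7d-12}$, and has linear speedup in the number of clients. Lower bounds on the sphere show that the optimal exponent is $3-13/d+\cO(d^{-2})$, and that it equals $2$ for $d\le4$. For fixed $d\ge11$ and an explicit range of initial gaps $\Delta$, the bounds match up to logarithms: the complexity is $\epsilon^{-2}(\Delta/\epsilon)^{(d-2)/(d-1)}$.
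\end{abstract}

\section{Introduction}
In federated learning (FL) \citep{mcmahan}, a server trains a model on data that stay with the clients. In principal component analysis or norm-constrained adversarial attacks the model lies on a manifold, and in black-box tasks the clients can evaluate their losses but cannot differentiate them. These features lead to the problem
\begin{equation}\label{eq.main}
\min_{x\in\cM}\ f(x)\triangleq\frac1n\sum_{i=1}^nf_i(x),\qquad f_i(x)\triangleq\E_{\xi_i\sim\mathcal D_i}[F_i(x,\xi_i)].
\end{equation}
Here $\cM\subset\R^{p\times r}$ is a compact submanifold of dimension $d$, we write $D=pr$, and client $i$ observes only values of $F_i$. The goal is an \emph{$\epsilon$-stationary point}, that is, a point $x\in\cM$ with $\|\grad f(x)\|\le\epsilon$.

\citet{wang} solve \eqref{eq.main} using Euclidean perturbations and the projection onto $\cM$. With $K$ rounds, $\tau$ local steps, batch size $m$ and a small smoothing parameter, their Theorem 4.1 bounds the average squared gradient mapping by
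\begin{equation}\label{eq.old}
\cO\Big(\frac1{\tilde\eta K}+\frac{D^2}{n\tau m}\Big),\qquad\text{where the step sizes obey }\ \tilde\eta=\sqrt n\,\eta\tau=\cO(1/D).
\end{equation}
Accuracy $\epsilon$ therefore takes $\cO(D\epsilon^{-2})$ rounds and $\cO(D^3\epsilon^{-4})$ evaluations. The second term of \eqref{eq.old} does not decrease with $K$.

Variance reduction suggests $\epsilon^{-3}$ as the target. A recursive estimator follows a path of length about $1/\epsilon$ and pays about $\epsilon^{-2}$ samples per unit length. On a compact manifold, however, so long a path must often come back close to points it has already visited. A recursive estimator then pays again for information it once had. This paper measures how much can be saved by keeping that information.

\subsection{Related Works}
\paragraph{Zeroth-order and Riemannian federated learning.} Riemannian FL was introduced by \citet{lima}. \citet{zhang} replaced its geometric operations by projections, and \citet{wang} made that method gradient-free. On a single machine, \citet{lbm} obtained an $\epsilon^{-4}$ zeroth-order bound that depends on the intrinsic dimension only. The recent federated method of \citet{dang}, for smoothed objectives on convex sets, also has exponent $4$.

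\paragraph{Variance reduction.} Gradient differences computed with a shared sample \citep{sarah,spider} give $\epsilon^{-3}$ stochastic gradients, or $\cO(d\epsilon^{-3})$ function values in $\R^d$ \citep{spider,ji}. The exponent $3$ carries over to manifolds \citep{rspider} and, with $\epsilon^{-2}$ rounds, to FL \citep{stem,patel}. It is optimal under mean-squared smoothness \citep{arjevani}. Related lower bounds cover individually smooth finite sums \citep{peng} and function values of nonsmooth samples \citep{xia}. These lower bounds let the dimension grow with $1/\epsilon$, so they do not apply to a given manifold.

\paragraph{Multiscale estimation.} Spending fewer samples on finer corrections is the principle of multilevel Monte Carlo \citep{heinrich}. Reference points at dyadic distances along a trajectory appear in \citet{carmon}, and a tree of gradient differences indexed by time appears in \citet{arora}. Our estimator combines these ideas with a spatial hierarchy similar to a cover tree \citep{cover}.

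\paragraph{Stationary points in fixed dimension.} With exact oracles, bounded domains are known to permit faster rates \citep{vavasis,bm,hz,zhou}. Our global phase borrows the grid warm start of \citet{vavasis} and the random warm start of \citet{aldous}. Hidden descending paths are the classical source of lower bounds in this area, and constructions with hidden rooms and tubes appear in two recent preprints \citep{preA,preB}. We claim no novelty for the noiseless versions of these devices. Our concern is the cost of sampling noise.

\subsection{Main Contribution}
First, we construct a multiscale zeroth-order estimator. It uses only Euclidean perturbations, projections and evaluations at feasible points. Its variance depends on $d$ rather than $D$, and its cost along a path grows \emph{sublinearly} in the length of the path.

Second, we use it in two FL algorithms. A descent method already has exponent $3-\frac1{d-1}$, and up to logarithms it never costs more than $\cO(d\epsilon^{-3})$ (Theorem \ref{thm.gap}). Adding a global phase gives our main upper bound (Theorem \ref{thm.main}). Both methods have linear speedup and no error floor (Corollary \ref{cor.speedup}).

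Third, we prove lower bounds for all randomized algorithms, even those that reuse samples without limit (Theorem \ref{thm.lower}). They match Theorem \ref{thm.gap} up to logarithms in a range of initial gaps, and they match the exponent of Theorem \ref{thm.main} up to $\cO(d^{-2})$. Table \ref{tab} gives a summary.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
 & Total evaluations & Rounds\\
\midrule
\citet{wang} & $D^3\epsilon^{-4}$ & $D\epsilon^{-2}$\\
Variance-reduction benchmark (Euclidean) & $d\epsilon^{-3}$ & $\epsilon^{-2}$\\
Theorem \ref{thm.main} & $d\epsilon^{-3+13/d+\cO(d^{-2})}$ & $\epsilon^{-2+12/d+\cO(d^{-2})}$\\
Theorem \ref{thm.lower} (lower bound, fixed $d\ge11$) & $\epsilon^{-3+13/d+\cO(d^{-2})}$ & \\
Theorem \ref{thm.main} for $d\le4$ & $\epsilon^{-2}$ (optimal) & $\epsilon^{-3/2}$\\
\bottomrule
\end{tabular}
\caption{Cost of an $\epsilon$-stationary point. Logarithms and the smoothness and size constants are omitted.}
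\label{tab}
\end{table}

\section{Preliminaries: optimization on manifolds}
We identify $\R^{p\times r}$ with $\R^D$. Let $\Pi_x$ be the orthogonal projector onto the tangent space at $x\in\cM$, so that $\grad F(x)=\Pi_x\nabla F(x)$. Let $\PM(y)$ be a point of $\cM$ nearest to $y$, and let $f^*=\min_\cM f$. The following assumptions are those of \citet{wang}, without their variance bound, which we do not need.

\begin{assumption}\label{a1}
$\cM$ is a compact smooth submanifold without boundary. It is $2\gamma$-proximally smooth: every point at distance less than $2\gamma$ from $\cM$ has a unique nearest point in $\cM$.
\end{assumption}
\begin{assumption}\label{a2}
For every $i$, $\E F_i(x,\xi_i)=f_i(x)$ and $\E\grad F_i(x,\xi_i)=\grad f_i(x)$.
\end{assumption}
\begin{assumption}\label{a3}
Almost surely, $\|\nabla F_i(\cdot,\xi_i)\|\le\chi$ on $\cM$, and $\nabla F_i(\cdot,\xi_i)$ is $l$-Lipschitz on the convex hull of $\cM$.
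\end{assumption}

A \emph{sample} is a pair $\zeta=(i,\xi_i)$ with $i$ uniform and $\xi_i\sim\mathcal D_i$. We write $F(x,\zeta)=F_i(x,\xi_i)$, so that $\E F(x,\zeta)=f(x)$ however heterogeneous the clients are. Set $L\triangleq l+\chi/\gamma$.

\begin{lemma}\label{lem.geo}
Let $x,y\in\cM$, $v\in\R^D$ and $x^+=\PM(x+v)$. For $F=f$, and almost surely for $F=F(\cdot,\zeta)$,
\begin{gather}
\|x^+-x\|\le2\|v\|,\qquad\|x^+-x-\Pi_xv\|\le2\|v\|^2/\gamma,\label{eq.proj}\\
\|\grad F(y)-\grad F(x)\|\le L\|y-x\|,\label{eq.lip}\\
|F(y)-F(x)-\inner{\grad F(x)}{y-x}|\le\tfrac L2\|y-x\|^2,\label{eq.taylor}\\
|F(x^+)-F(x)-\inner{\grad F(x)}{v}|\le4L\|v\|^2.\label{eq.step}
\end{gather}
\end{lemma}

Compactness enters through one constant. A set is \emph{$h$-separated} if its points are at pairwise distances greater than $h$. We write $B(z,h)$ for the closed Euclidean ball.

\begin{definition}\label{def.size}
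A \emph{size} of $\cM$ is a number $R\ge\max\{\gamma,\operatorname{diam}\cM\}$ such that, for $0<h\le R$, every nonempty $h$-separated set $Z\subset\cM$ satisfies
\begin{equation}\label{eq.size}
|Z|\cdot\max_{z\in Z}|Z\cap B(z,3h)|\le(R/h)^d.
\end{equation}
\end{definition}

Every compact submanifold has a size, and unit spheres have a size independent of $d$ (Lemma \ref{lem.size}). Inequality \eqref{eq.size} and all our upper bounds remain valid if $d$ is replaced by a larger integer. Note that $\chi\le LR$, and that $\max_\cM f-f^*\le LR^2/2$ by \eqref{eq.taylor}.

Assumptions \ref{a1}--\ref{a3} are in force throughout. We take $\epsilon\le\chi$, since otherwise every point is $\epsilon$-stationary. We fix a failure probability $\alpha\le1/2$ and put
\[\Lambda\triangleq LR/\epsilon\ge1.\]
From now on, $\cO$ hides only absolute constants. The notation $\tO$ also hides fixed powers of logarithms of $\Lambda$, $n$, $1/\alpha$ and the number of estimates made. In our algorithms that number is polynomial in $\Lambda$ and $\log(1/\alpha)$. In particular, no factor exponential in $d$ is hidden.

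\section{Multiscale Zeroth-Order Riemannian Estimator}\label{sec.est}
We start from single-sample estimators. Let $u$ be uniform on the sphere of radius $\sqrt D$ in $\R^D$, and let $\mu>0$. For $x,a\in\cM$, define
\begin{align*}
G_\mu(x)&=\frac{F(y,\zeta)-F(x,\zeta)}{\mu}\cdot\frac{y-x}{\mu},\qquad y=\PM(x+\mu u),\\
Q_\mu(x,a)&=F(x,\zeta)-F(a,\zeta)-\frac R\mu\Big[F\big(\PM(a+\tfrac\mu R(x-a)),\zeta\big)-F(a,\zeta)\Big].
\end{align*}
The first is the estimator of \citet{wang} with the direction $u$ replaced by the secant $(y-x)/\mu$. The secant is nearly tangent, which removes $D$ from the variance. The second estimates a Taylor remainder. The difference $G_\mu(x)-G_\mu(a)$ always uses a common pair $(u,\zeta)$, so it takes four evaluations.

We call $X$ a \emph{$(V,b)$-estimator} of $\bar X$ if $X=X_0+X_1$, where $\E X_0=\bar X$, $\E\|X_0\|^2\le V$, and $\|X_1\|\le b$ almost surely.

\begin{lemma}\label{lem.moment}
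Let $\varrho=\|x-a\|$ and $b_\mu=20L\mu D^{3/2}$. Then:
\begin{enumerate}
\item[(i)] $G_\mu(x)$ is a $(3d\chi^2,b_\mu)$-estimator of $\grad f(x)$;
\item[(ii)] $G_\mu(x)-G_\mu(a)$ is a $(12d\min\{L^2\varrho^2,\chi^2\},b_\mu)$-estimator of $\grad f(x)-\grad f(a)$;
\item[(iii)] $Q_\mu(x,a)$ is an $(L^2\varrho^4,b_\mu\varrho/2)$-estimator of $f(x)-f(a)-\inner{\grad f(a)}{x-a}$.
\end{enumerate}
\end{lemma}

Let $[X]_e$ denote the median-of-means estimate of Lemma \ref{lem.mom}, computed from fresh copies of $X$ with tolerance $e$. It uses $\tO(1+V/e^2)$ samples, provided $b\le e/6$. We give the $k$-th estimate of a run the failure probability $\alpha/(6k^2)$. The event $\mathcal E$ that all estimates meet their tolerances then has probability at least $1-\alpha/3$, even though the points are chosen adaptively.

We now arrange these estimates in a tree. Fix $h_0\le R$ and tolerances $e_0,\dots,e_J$, where $J=\lceil\log_2(R/h_0)\rceil$, and let $h_j=2^jh_0$. The server keeps sets $A_0,\dots,A_J$ of \emph{anchors}, which are initially empty and are never cleared. The procedure $\textsc{Anchor}(x,j)$ works as follows.
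\begin{itemize}
\item If some point of $A_j$ is within distance $h_j$ of $x$, return it.
\item Otherwise add $x$ to $A_j$ and return $x$. If $j=J$, record $g_J(x)=[G_\mu(x)]_{e_J}$ and $v_J(x)=0$. If $j<J$, let $a=\textsc{Anchor}(x,j+1)$ and record
\begin{equation}\label{eq.tree}
\begin{aligned}
g_j(x)&=g_{j+1}(a)+[G_\mu(x)-G_\mu(a)]_{e_j},\\
v_j(x)&=v_{j+1}(a)+\inner{g_{j+1}(a)}{x-a}+[Q_\mu(x,a)]_{e_jh_j}.
\end{aligned}
\end{equation}
\end{itemize}
At level $j$ we use $\mu=e_j/(120LD^{3/2})$. A \emph{query} at $x$ returns the records $(g,v)$ of $\textsc{Anchor}(x,0)$. Level $J$ has a single anchor $x_{\rm root}$, and $v$ estimates $f-f(x_{\rm root})$. The new anchors depend only on the query points, so any batch of queries takes one communication round.

Coarse anchors are expensive, but compactness limits their number. Fine anchors are numerous but cheap. The next two lemmas quantify this for the two trees that we use.

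\begin{lemma}[Path tree]\label{lem.path}
Let $d\ge2$, $h_0=\eta\triangleq\epsilon/(16L)$ and $e_j=\epsilon/(16(J+1))$, and omit the values $v_j$. On $\mathcal E$, each query at $x$ returns $g$ with $\|g-\grad f(x)\|\le\epsilon/8$. Queries $x_0,x_1,\dots$ with $\sum_t\|x_{t+1}-x_t\|\le\ell$ use in total
\[\tO\Big(\frac d{\epsilon^2}\min\Big\{\chi^2+L\chi\ell,\ L^2R^2\Big(1+\frac\ell R\Big)^{\frac{d-2}{d-1}}\Big\}\Big)\quad\text{evaluations.}\]
\end{lemma}

\begin{lemma}[Value tree]\label{lem.value}
Let $d\ge4$, $h_0=w\le R$ and $e_j=Lw^2/(3(J+1)h_j)$. Suppose that all queries lie in a $w$-separated set. On $\mathcal E$, each query at $z$ returns $(g,v)$ with
\[\|g-\grad f(z)\|\le Lw,\qquad|v-f(z)+f(x_{\rm root})|\le Lw^2.\]
Any $P$ queries use in total $\tO(d(R/w)^4P^{1-4/d})$ evaluations.
\end{lemma}

\section{Algorithm Design and Analysis}\label{sec.alg}
\subsection{Algorithm design}
In each round, the server lists the estimates it needs and assigns each required sample to an independent uniform client. The clients evaluate their own losses and return partial sums. All clients work at the server's anchors, so there is no client drift to correct. Algorithm \ref{alg.descent} is normalized projected descent driven by a path tree.

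\begin{algorithm}[h]
\caption{$\textsc{Descend}(x_0,S)$}\label{alg.descent}
\begin{algorithmic}[1]
\State Create an empty path tree.
\For{$t=0,\dots,S-1$}
\State Query the tree at $x_t$ and obtain $g_t$.
\State If $\|g_t\|\le7\epsilon/8$, \textbf{stop} the whole computation and output $x_t$.
\State $x_{t+1}=\PM(x_t-\eta g_t/\|g_t\|)$.
\EndFor
\State \Return $x_S$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg.global} shortens the descent by a search on a net. Fix $w\in[\epsilon/L,R]$ and a maximal $w$-separated set $Z\subset\cM$. Points of $Z$ at distance at most $3w$ are \emph{neighbors}. To \emph{score} $z\in Z$, query a single shared value tree at $z$, obtain $(g,v)$, and store
\[s(z)=v-w\|g\|,\qquad\hat x(z)=\PM(z-wg/\|g\|),\]
with $\hat x(z)=z$ if $g=0$. The score approximates the least value of $f$ near $z$, and $\hat x(z)$ nearly attains it. The remaining parameters are
\[\delta=Lw^2,\quad P=\lceil(R/w)^{d/2}\rceil,\quad S=\lceil736L\delta/\epsilon^2\rceil,\quad S_0=\lfloor w/(2\eta)\rfloor,\quad q=1+\lceil S/S_0\rceil.\]
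Random probing followed by a short descent reaches a sublevel set that contains few net points. That set is cheap to explore, and after the exploration a second short descent must stop.

\begin{algorithm}[h]
\caption{Multiscale Zeroth-Order Riemannian Federated Learning}\label{alg.global}
\begin{algorithmic}[1]
\State Score $P$ independent uniform points of $Z$. Let $z_1$ have the least score.
\State Run $\textsc{Descend}(\hat x(z_1),S)$. Score a point $c\in Z$ within distance $w$ of the result.
\Loop
\State $W_0=\{c\}$.
\For{$k=0,\dots,q-1$}
\State \emph{Expand} each $z\in W_k$ with $s(z)\le s(c)+9\delta$, that is, score its neighbors.
\State Let $W_{k+1}$ consist of $W_k$ and these neighbors.
\EndFor
\State If $\min_{W_q}s<s(c)-\delta$, move $c$ to a minimizer. Otherwise leave the loop.
\EndLoop
\State Run $\textsc{Descend}(\hat x(c),S)$.
\end{algorithmic}
\end{algorithm}

\subsection{Algorithm analysis}
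Both convergence results rest on the following descent property.

\begin{lemma}\label{lem.descent}
On $\mathcal E$, if Algorithm \ref{alg.descent} stops, its output is $\epsilon$-stationary. Each step it takes satisfies $\|x_{t+1}-x_t\|\le2\eta$ and $f(x_{t+1})\le f(x_t)-\epsilon^2/(32L)$.
\end{lemma}

\begin{theorem}\label{thm.gap}
Let $d\ge2$ and $f(x_0)-f^*\le\Delta\le LR^2$, and take $S=\lfloor32L\Delta/\epsilon^2\rfloor+1$. With probability at least $1-\alpha$, Algorithm \ref{alg.descent} outputs an $\epsilon$-stationary point within $K_\epsilon=S$ rounds and
\[N_\epsilon=\tO\Big(\frac d{\epsilon^2}\min\Big\{\chi^2+\frac{L\chi\Delta}\epsilon,\ L^2R^2\Big(1+\frac\Delta{R\epsilon}\Big)^{\frac{d-2}{d-1}}\Big\}\Big)\]
evaluations, summed over all clients.
\end{theorem}

The main theorem needs no initial point. For $d\ge4$, define
\[\theta_d=\frac{4(3d-4)}{d^2+7d-12}\in(0,1],\qquad a_d=2+\frac{(d-2)(d-4)}{d^2+7d-12}<3,\qquad b_d=\max\Big\{2-\theta_d,\,1+\frac{\theta_d}2\Big\}<2.\]

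\begin{theorem}\label{thm.main}
Suppose Assumptions \ref{a1}--\ref{a3} hold. Let $d=\max\{\dim\cM,4\}$ and $w=R\Lambda^{-\theta_d/2}$. With probability at least $1-\alpha$, Algorithm \ref{alg.global} outputs an $\epsilon$-stationary point within
\[K_\epsilon=\cO\big((LR/\epsilon)^{b_d}\big)\ \text{ rounds}\qquad\text{and}\qquad N_\epsilon=\tO\big(d\,(LR/\epsilon)^{a_d}\big)\ \text{ evaluations,}\]
summed over all clients.
\end{theorem}

To compare with \eqref{eq.old}, we impose the same sample budget per round.

\begin{corollary}[Linear speedup]\label{cor.speedup}
If each client processes at most $\tau m$ samples per round, Theorems \ref{thm.gap} and \ref{thm.main} hold with $\tO(K_\epsilon+N_\epsilon/(n\tau m))$ rounds. In particular, with probability at least $1-\alpha$, $K$ rounds suffice to find $x$ with
\begin{equation}\label{eq.new}
\|\grad f(x)\|^2=\tO\Big(L^2R^2\Big[\frac1{K^{2/b_d}}+\Big(\frac d{n\tau mK}\Big)^{2/a_d}\Big]\Big).
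\end{equation}
\end{corollary}

\begin{remark}
The first term of \eqref{eq.new} decays faster than $1/K$. The second decays faster than the variance-reduced rate $(n\tau mK)^{-2/3}$, even when $\tau=m=1$. The bound transfers to the stationarity measure of \citet{wang}, because \eqref{eq.proj} gives $\|x-\PM(x-\tilde\eta\grad f(x))\|/\tilde\eta\le2\|\grad f(x)\|$. For a guarantee in expectation, take $\alpha=\epsilon^2/(2\chi^2)$ and output any point if the run exceeds its budget or ends without stopping. Then $\E\|\grad f(x)\|^2\le2\epsilon^2$.
\end{remark}

The algorithm of \citet{wang} evaluates each sample twice. Their exponents improve under that restriction too.

\begin{proposition}\label{prop.two}
For $d\ge2$, a variant of Algorithm \ref{alg.global} with two evaluations per sample succeeds with probability at least $1-\alpha$. It uses $\tO(d\Lambda^{4-16/(d+10)})$ evaluations and $\cO(\Lambda^{2-16/(d+10)}+\Lambda^{1+8/(d+10)})$ rounds.
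\end{proposition}

\section{Lower Bounds}\label{sec.lower}
We take $\cM$ to be the unit sphere $\mathbb S^d=\operatorname{St}(d+1,1)$. An \emph{instance} satisfies Assumptions \ref{a2} and \ref{a3} with $l=\chi=1$ and gives all clients the same distribution. Then $L$ and $R$ are absolute constants. Algorithms may be randomized and adaptive, and may communicate freely. They may evaluate each sample any number of times, anywhere in $\R^{d+1}$. An algorithm \emph{solves} an instance if it outputs an $\epsilon$-stationary point with probability at least $2/3$.

\begin{theorem}\label{thm.lower}
There are constants $c,C>0$, depending only on $d$, such that the following hold for $\epsilon\le c$.
\begin{enumerate}
\item[(i)] For $d\ge1$, solving all instances requires $c\epsilon^{-2}$ evaluations.
\item[(ii)] Let $d\ge11$ and $C\epsilon\le\Delta\le c\,\epsilon^{(12d-20)/(d^2+d-10)}$. Solving all instances with $\max_\cM f-f^*\le\Delta$ requires $c\,\epsilon^{-2}(\Delta/\epsilon)^{(d-2)/(d-1)}$ evaluations.
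\item[(iii)] For $d\ge11$, solving all instances requires $c\epsilon^{-\underline a_d}$ evaluations, where $\underline a_d=2+\frac{(d-2)(d-10)}{d^2+d-10}$.
\end{enumerate}
\end{theorem}

The hard function has a hidden valley that passes through about $H^{-d}$ cells of width $H$. In each cell the valley widens into a room with one narrow exit. A slope of order $\epsilon$ points to the exit, but smooth noise masks it at every scale. Locating the exit therefore costs about $H^2/\epsilon^2$ evaluations, which is also the price of one anchor at scale $H$.

\begin{remark}
Part (ii) matches Theorem \ref{thm.gap}, and part (i) matches Theorem \ref{thm.main} for $d\le4$, in both cases up to logarithms and constants depending on $d$. For unrestricted gaps and $d\ge11$, the optimal exponent lies between
\[\underline a_d=3-\frac{13d-30}{d^2+d-10}\qquad\text{and}\qquad a_d=3-\frac{13d-20}{d^2+7d-12}.\]
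Both equal $3-13/d+\cO(d^{-2})$. For $d=100$ they are about $2.874$ and $2.880$.
\end{remark}

\section{Conclusion}
On a compact manifold, storing estimates by location makes zeroth-order FL polynomially cheaper than the variance-reduction benchmark. We determined the best possible gain in the exponent to first order in $1/d$, and the exact exponent for $d\le4$ and for a range of small gaps.

Several limitations remain. For $d\ge5$ and unrestricted gaps, the exact exponent is open. The lower bounds concern spheres and do not address rounds or the prefactor $d$. The gain over $\epsilon^{-3}$ is substantial only when $\log\Lambda$ is large compared with $d$. Finally, we count evaluations and rounds only. Algorithm \ref{alg.descent} sends $\tO(1)$ matrices per client and round, but Algorithm \ref{alg.global} needs longer messages and a net of $\cM$ at the server.

\appendix
\section*{Appendix}
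\section{Technical Lemmas}
Assumption \ref{a1} says that $\cM$ has reach at least $2\gamma$. We use two published consequences. For $x,y\in\cM$,
\begin{equation}\label{eq.reach}
\|(I-\Pi_x)(y-x)\|\le\frac{\|y-x\|^2}{4\gamma},\qquad\|\Pi_x-\Pi_y\|_{\rm op}\le\frac{\|y-x\|}{2\gamma}.
\end{equation}
The first is Theorem 4.18 of \citet{federer}. For the second, \citet{blw} show that the largest principal angle $\angle$ between the two tangent spaces satisfies $\sin(\angle/2)\le\|y-x\|/(2\operatorname{reach}\cM)$, and $\|\Pi_x-\Pi_y\|_{\rm op}=\sin\angle$.

\begin{proof}[Proof of Lemma \ref{lem.geo}]
The vector $\nu=x+v-x^+$ is normal to $\cM$ at $x^+$, and $\|\nu\|\le\|v\|$. Hence $\|x^+-x\|\le2\|v\|$. Moreover,
\[x^+-x-\Pi_xv=(I-\Pi_x)(x^+-x)-(\Pi_x-\Pi_{x^+})\nu,\]
and each term has norm at most $\|v\|^2/\gamma$ by \eqref{eq.reach}. This proves \eqref{eq.proj}.

For a sample function, \eqref{eq.reach} bounds the left side of \eqref{eq.lip} by $(l+\chi/(2\gamma))\|y-x\|$. Splitting $\nabla F(x)$ into tangent and normal parts bounds the left side of \eqref{eq.taylor} by $(l/2+\chi/(4\gamma))\|y-x\|^2$. By \eqref{eq.proj} and \eqref{eq.taylor}, the left side of \eqref{eq.step} is at most $(2L+2\chi/\gamma)\|v\|^2$. Taking expectations gives the claims for $f$.
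\end{proof}

\begin{lemma}\label{lem.size}
Every compact smooth submanifold has a size. For $\mathbb S^d$ one may take $R=784$.
\end{lemma}
\begin{proof}
If $h\ge\operatorname{diam}\cM$, then $|Z|=1$. For smaller $h$, a finite cover by bi-Lipschitz charts gives $c_1,c_2>0$ with $\operatorname{vol}(\cM\cap B(z,h/2))\ge c_1h^d$ and $\operatorname{vol}(\cM\cap B(z,4h))\le c_2h^d$ for all $z\in\cM$. The balls $B(z,h/2)$, $z\in Z$, are disjoint. So the left side of \eqref{eq.size} is at most $c_2\operatorname{vol}(\cM)/(c_1^2h^d)$.

On $\mathbb S^d$ with $h<2$, these balls lie in a shell of thickness $h$. Comparing volumes in $\R^{d+1}$ gives $|Z|\le2(d+1)(1+2/h)^d\le(16/h)^d$ and $|Z\cap B(z,3h)|\le7^{d+1}\le49^d$.
\end{proof}

\begin{lemma}[Median of means; \citealp{ny,hsu}]\label{lem.mom}
Let $X$ be a $(V,b)$-estimator of $\bar X$ with $b\le e/6$. From $\lceil8\ln(1/\alpha')\rceil$ groups of $\lceil1+144V/e^2\rceil$ independent copies, one can compute a vector within distance $e$ of $\bar X$ with probability at least $1-\alpha'$.
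\end{lemma}
\begin{proof}
Call a group mean good if it is within $e/3$ of $\bar X$. By Chebyshev's inequality, each is good with probability at least $3/4$. By Hoeffding's inequality, a strict majority is good with probability at least $1-\alpha'$. Among balls centered at a group mean and containing a strict majority of the means, take the smallest and output its center. This ball has radius at most $2e/3$ and contains a good mean.
\end{proof}

\section{Missing Proofs in Section \ref{sec.est}}
\begin{proof}[Proof of Lemma \ref{lem.moment}]
Write $g_x=\grad F(x,\zeta)$ and $G_0(x)=\inner{g_x}{u}\Pi_xu$. Since $\E uu^\top=I$, we have $\E G_0(x)=\grad f(x)$. By \eqref{eq.step} and \eqref{eq.proj},
\[\|G_\mu(x)-G_0(x)\|\le4L\mu D\cdot2\sqrt D+\chi\sqrt D\cdot2\mu D/\gamma\le b_\mu/2.\]
For any vector $g$ and matrix $M$, the fourth moments of $u$ give
\[\E\inner gu^2\|Mu\|^2=\tfrac D{D+2}\big(\|g\|^2\|M\|_F^2+2\|Mg\|^2\big)\le3\|g\|^2\|M\|_F^2.\]
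Thus $\E\|G_0(x)\|^2\le3d\chi^2$. This proves (i) and the bound $12d\chi^2$ in (ii). Next,
\[G_0(x)-G_0(a)=\inner{g_x-g_a}u\Pi_xu+\inner{g_a}u(\Pi_x-\Pi_a)u.\]
The matrix $\Pi_x-\Pi_a$ has rank at most $2d$, so $\|\Pi_x-\Pi_a\|_F^2\le d\varrho^2/(2\gamma^2)$. The second moment is therefore at most $6dL^2\varrho^2+3d\chi^2\varrho^2/\gamma^2\le9dL^2\varrho^2$, which completes (ii).

For (iii), let $Q_0=F(x,\zeta)-F(a,\zeta)-\inner{g_a}{x-a}$. It has the required mean, and $|Q_0|\le L\varrho^2/2$. By \eqref{eq.step}, $|Q_\mu-Q_0|\le4L\mu\varrho^2/R\le b_\mu\varrho/2$.
\end{proof}

We record three facts common to both trees.

\emph{Accuracy.} In \eqref{eq.tree} we have $\|x-a\|\le h_{j+1}=2h_j$ and $b_\mu=e_j/6$, so Lemma \ref{lem.mom} applies to every estimate. Put $E_j=\sum_{k\ge j}e_k$. On $\mathcal E$, induction from the root gives, for $x\in A_j$,
\begin{equation}\label{eq.err}
\|g_j(x)-\grad f(x)\|\le E_j,\qquad|v_j(x)-f(x)+f(x_{\rm root})|\le\sum_{k=j}^{J-1}(e_kh_k+E_{k+1}h_{k+1}).
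\end{equation}

\emph{Cost.} By Lemma \ref{lem.moment}, a record $g_j$ costs $\tO(1+d\min\{L^2h_j^2,\chi^2\}/e_j^2)$ evaluations. This includes the root, since $\chi\le Lh_J$. A record $v_j$ costs $\tO(1+L^2h_j^2/e_j^2)$.

\emph{Number of anchors.} The set $A_j$ is $h_j$-separated. Hence $|A_j|\le(R/h_j)^d$ for $j<J$. Also $|A_J|=1$ and $h_J\le2R$.

\begin{proof}[Proof of Lemma \ref{lem.path}]
By \eqref{eq.err} and \eqref{eq.lip}, the error is at most $\epsilon/16+L\eta=\epsilon/8$. Since $Lh_j\ge\epsilon/16$ and $\chi\ge\epsilon$, level $j$ costs $\tO(d\epsilon^{-2}|A_j|\min\{L^2h_j^2,\chi^2\})$.

Anchors are query points, and successive anchors of level $j$ are more than $h_j$ apart. Thus $|A_j|\le1+\ell/h_j$, which gives $|A_j|\min\{L^2h_j^2,\chi^2\}\le\chi^2+L\chi\ell$. For the second bound, let $j<J$ and $t=h_j/R\le1$. Then
\[\frac{|A_j|h_j^2}{R^2}\le\min\Big\{t^{2-d},\Big(1+\frac\ell R\Big)t\Big\}\le\Big(1+\frac\ell R\Big)^{\frac{d-2}{d-1}}.\]
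The last step bounds the minimum by the geometric mean with weights $\frac1{d-1}$ and $\frac{d-2}{d-1}$. At the root, $|A_J|h_J^2\le4R^2$. Summing over the $J+1=\tO(1)$ levels finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.value}]
By separation, each query point is its own level-$0$ anchor. Since $E_j\le2e_j$, \eqref{eq.err} bounds the gradient error by $2e_0\le Lw$ and the value error by $3Je_0h_0\le Lw^2$. A level-$j$ anchor costs $\tO(dh_j^4/w^4)$. For $j<J$,
\[|A_j|\le\min\{P,(R/h_j)^d\}\le P^{1-4/d}(R/h_j)^4.\]
The root costs $\tO(dR^4/w^4)$. Sum over the levels.
\end{proof}

\section{Missing Proofs in Section \ref{sec.alg}}
\begin{proof}[Proof of Lemma \ref{lem.descent}]
The first claim follows from Lemma \ref{lem.path}, and the step length from \eqref{eq.proj}. If $\|g_t\|>7\epsilon/8$, then \eqref{eq.step} gives
\[f(x_{t+1})-f(x_t)\le-\eta(\|g_t\|-\epsilon/8)+4L\eta^2\le-\eta\epsilon/2=-\epsilon^2/(32L).\qedhere\]
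\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.gap}]
On $\mathcal E$, taking $S$ steps would lower $f$ by more than $\Delta$, so the algorithm stops. Its path has length at most $2\eta(S-1)\le4\Delta/\epsilon$. Apply Lemma \ref{lem.path}.
\end{proof}

\subsection{Proof of Theorem \ref{thm.main}}
Steps 1--3 hold for every $w\in[\epsilon/L,R]$. We work on $\mathcal E$. Adding a constant to all scores changes no decision, so we add $f(x_{\rm root})$ to every returned value $v$. Define the deterministic function $\phi(z)=f(z)-w\|\grad f(z)\|$.

\paragraph{Step 1: scores.} Every scored point $z$ satisfies
\begin{align}
|s(z)-\phi(z)|&\le2\delta,\label{s1}\\
s(z)&\le f(x)+3\delta\quad\text{for all }x\in\cM\cap B(z,w),\label{s2}\\
f(\hat x(z))&\le s(z)+6\delta.\label{s3}
\end{align}
Indeed, \eqref{s1} follows from Lemma \ref{lem.value}. By \eqref{eq.taylor}, $f(x)\ge\phi(z)-\delta/2$, which gives \eqref{s2}. By \eqref{eq.step}, $f(\hat x(z))\le f(z)-w\|g\|+5\delta$, which gives \eqref{s3}. Also, by Lemma \ref{lem.descent} and the choice of $S$, a descent that does not stop lowers $f$ by at least $23\delta$.

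\paragraph{Step 2: few points are scored.} Order $Z$ by increasing $\phi$, and let $k_0=\min\{|Z|,\lceil|Z|\ln(3/\alpha)/P\rceil\}$. With probability at least $1-\alpha/3$, some probe $z^\circ$ is among the first $k_0$ points. Assume this. Then at most $|Z|\ln(3/\alpha)/P$ points satisfy $\phi(z)<\phi(z^\circ)$.

Suppose the first descent does not stop. By \eqref{s2} and \eqref{s3}, the first center satisfies $s(c)\le s(z_1)-14\delta$, and later centers have smaller scores. Every expanded point $z$ therefore satisfies
\[\phi(z)\le s(z)+2\delta\le s(z_1)-3\delta\le s(z^\circ)-3\delta<\phi(z^\circ).\]
By \eqref{eq.size}, the number of distinct scored points is at most
\[P+1+(R/w)^d\ln(3/\alpha)/P=\tO\big((R/w)^{d/2}\big).\]

\paragraph{Step 3: the algorithm stops.} Scores lie in $[f^*-6\delta,\max f+3\delta]$, and each move lowers $s(c)$ by more than $\delta$. So the loop ends after $\cO(R^2/w^2)$ passes.

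Let $c$ be the final center. Suppose the last descent takes all $S$ steps, with iterates $x_0=\hat x(c),\dots,x_S$. By \eqref{s3}, $f(x_t)\le s(c)+6\delta$ for all $t$, and $f(x_S)\le s(c)-17\delta$. For $0\le k\le q-1$, choose $z^{(k)}\in Z$ within distance $w$ of $x_{\min\{kS_0,S\}}$.

Since $\|x_0-c\|\le2w$, the point $z^{(0)}$ is a neighbor of $c$, so $z^{(0)}\in W_1$. Since $2\eta S_0\le w$, the points $z^{(k)}$ and $z^{(k+1)}$ are neighbors. If $z^{(k)}\in W_{k+1}$ and $k<q-1$, then \eqref{s2} gives $s(z^{(k)})\le s(c)+9\delta$. Hence $z^{(k)}$ is expanded and $z^{(k+1)}\in W_{k+2}$. By induction $z^{(q-1)}\in W_q$, and \eqref{s2} gives $s(z^{(q-1)})\le s(c)-14\delta$. This contradicts the exit condition of the loop. So the last descent stops, and its output is $\epsilon$-stationary.

Put $\omega=w/R\ge1/\Lambda$. Then $S=\cO(\Lambda^2\omega^2)$ and $q=\cO(\Lambda\omega)$, so the number of rounds is
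\begin{equation}\label{eq.rounds}
\cO(S+q\omega^{-2})=\cO(\Lambda^2\omega^2+\Lambda/\omega).
\end{equation}

\paragraph{Step 4: cost.} Each descent has length at most $2\eta S=\cO(R\Lambda\omega^2)$. By Step 2 and Lemmas \ref{lem.path} and \ref{lem.value}, the number of evaluations is
\[\tO\Big(d\,\omega^{-(d+4)/2}+d\Lambda^2(1+\Lambda\omega^2)^{\frac{d-2}{d-1}}\Big).\]
Now $\omega^2=\Lambda^{-\theta_d}$ and $1-\theta_d=\frac{(d-1)(d-4)}{d^2+7d-12}$, so
\[\frac{d+4}4\,\theta_d=2+\frac{d-2}{d-1}(1-\theta_d)=a_d.\]
Both terms are therefore $\tO(d\Lambda^{a_d})$, and \eqref{eq.rounds} is $\cO(\Lambda^{b_d})$. The total failure probability is at most $2\alpha/3$.\qed

\subsection{Proofs of Corollary \ref{cor.speedup} and Proposition \ref{prop.two}}
\begin{proof}[Proof of Corollary \ref{cor.speedup}]
Suppose round $k$ requests $B_k$ samples. Given the past, the load of each client is $\operatorname{Bin}(B_k,1/n)$. By Bernstein's inequality and a union bound, with probability at least $1-\alpha/3$, every load in every round $k$ is at most $2B_k/n+\cO(\log(nk/\alpha))$. Split each round into rounds with at most $\tau m$ samples per client, and sum over $k$. Solving $K=\tO(\Lambda^{b_d}+d\Lambda^{a_d}/(n\tau m))$ for $\epsilon$ gives \eqref{eq.new}.
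\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.two}]
Estimate each gradient directly, by $[G_\mu(x)]_{\epsilon/8}$ in the descents and by $[G_\mu(z)]_{Lw}$ at scored points, with $\mu$ small enough for Lemma \ref{lem.mom}. In the value tree, store only
\[v_j(x)=v_{j+1}(a)+[F(x,\zeta)-F(a,\zeta)]_{\delta/(J+1)}.\]
Each sample is now evaluated twice. The accuracies in Lemmas \ref{lem.path} and \ref{lem.value} still hold, and hence so do Steps 1--3.

By \eqref{eq.taylor}, $|F(x,\zeta)-F(a,\zeta)|\le2LR\|x-a\|$, so a level-$j$ anchor costs $\tO(R^2h_j^2/w^4)$. There are $\tO(P^{1-2/d}(R/h_j)^2)$ such anchors. The values, the gradients at scored points and the descents therefore cost
\[\tO\big(\omega^{-4}P^{1-2/d}+d\omega^{-2}P+d\Lambda^2S\big)=\tO\big(d\omega^{-(d+6)/2}+d\Lambda^4\omega^2\big).\]
Take $\omega=\Lambda^{-8/(d+10)}$ here and in \eqref{eq.rounds}.
\end{proof}

\section{Missing Proofs in Section \ref{sec.lower}}
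This appendix has its own notation. Constants $c,C>0$ depend only on $d$ and may change from line to line. Let $d\ge11$, let $0<\lambda\le1$, and let $H>0$ be smaller than a suitable constant. Put $w^2=\lambda H^{1-d}$ and assume
\begin{equation}\label{eq.regime}
(H/w)^{d-2}\ge H^{4-d}\lambda^{-4}.
\end{equation}
Then $w/H$ and $\lambda/w\le w$ are as small as we wish. Let $k$ be the least integer with $(H/w)^k\ge H^2/\lambda^2$, and let $k'=d-1-k$. By minimality and \eqref{eq.regime},
\begin{equation}\label{eq.k}
(w/H)^k\le\lambda^2/H^2,\qquad(w/H)^{k'}\le\lambda^2H^{d-2}.
\end{equation}
In particular $k'\ge1$. Also $k\ge3$, because $w>\lambda$. Let $T=\lfloor c_0H^{-d}\rfloor$, where the constant $c_0\le1$ is fixed in Lemma \ref{lem.embed}.

\subsection{The hard function on a cylinder}
Fix a smooth function $\varphi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $0<\varphi'\le2$ on $(0,1)$. Let $\beta(s)=1-\varphi((s-1)/4)$. Thus $\beta=1$ for $s\le1$, $\beta=0$ for $s\ge5$, and $\beta'<0$ in between.

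Write $z=(t,y)$ with $y=(y',y'')\in\R^k\times\R^{k'}$. Set $\rho=20H$, $t_i=10\rho i$ and $\bar t_i=t_i+4\rho$. For $1\le i\le T$, \emph{stage} $i$ is the slab $t_i\le t<t_{i+1}$, and \emph{wall} $i$ is the slab $\bar t_i\le t\le\bar t_i+w$. We use the cylinders
\[\cZ=\{-\rho\le t\le t_{T+1},\ \|y\|\le\rho\},\qquad\cZ^+=\{-6\rho\le t\le t_{T+1}+6\rho,\ \|y\|\le6\rho\}.\]
The hidden parameters are the \emph{exits} $e_1,\dots,e_T\in\R^k$ and the \emph{offsets} $o_2,\dots,o_{T+1}\in\R^{k'}$. They are independent and uniform in the balls of radius $H$ about the origin. Put $e_0=0$ and $o_1=0$.

\paragraph{The valley.} On stage $i$, define
\begin{gather*}
r(t)=3H\varphi\Big(\frac{t-t_i}\rho\Big),\quad\sigma(t)=\varphi\Big(\frac{t-\bar t_i}w\Big),\quad o(t)=o_i+\varphi\Big(\frac{t-t_i}\rho-8\Big)(o_{i+1}-o_i),\\
U=\beta\Big(\frac{\|y'-e_{i-1}\|-r(t)}{2w}\Big),\quad W=\beta\Big(\frac{\|y'-e_i\|}{2w}\Big),\quad Y=\beta\Big(\frac{\|y''-o(t)\|}{2w}\Big),\\
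\psi=\big((1-\sigma)U+\sigma W\big)Y.
\end{gather*}
On stage $T$, use $W=0$ instead. For $t\le t_1$ let $\psi=\beta(-t/w)\beta(\|y'\|/2w)\beta(\|y''\|/2w)$, and for $t\ge t_{T+1}$ let $\psi=0$. The pieces join smoothly.

In each stage, the valley opens into a room, closes at the wall except near the exit, and then moves to the next offset. On a wall, $U$ and $Y$ do not depend on $t$. Moreover $U=1$ near the support of $W$ there, because $\|e_i-e_{i-1}\|+10w<3H$.

\paragraph{The slope toward the exit.} Consider the scales $u_j=2^jw\le3H$ with $j\ge0$. Let $\mathcal N_j$ be a maximal $(u_j/2)$-separated subset of the ball of radius $H$ in $\R^k$. Let $a_{ij}\in\mathcal N_j$ be nearest to $e_i$, so that $\|a_{ij}-e_i\|\le u_j/2$. For $a\in\mathcal N_j$, put
\[B_{ija}(z)=\beta\Big(\frac{\|y'-a\|}{u_j}\Big)\beta\Big(\frac{\|y''\|}{2H}\Big)\beta\Big(\frac{|t-\bar t_i|}{2H}\Big),\qquad\Upsilon=-\sum_{i,j}u_jB_{ija_{ij}}.\]
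The bump $B_{ija}$ is supported in stage $i$. All bumps and $\psi$ are supported in the interior of $\cZ$.

The first factor of $B_{ija_{ij}}$ has nonzero gradient only if $u_j/2\le\|y'-e_i\|\le6u_j$. At any point this holds for at most four $j$. The other factors contribute at most $C\sum_ju_j/H\le C$ to $\nabla\Upsilon$. So we can fix a constant $\kappa\in(0,1/2]$ with $\kappa\|\nabla\Upsilon\|\le0.1$ everywhere.

Let $V_i=(0,(y'-e_i)/\|y'-e_i\|,0)$. There is a constant $c_1>0$ such that, on wall $i$,
\begin{equation}\label{eq.funnel}
\partial_{V_i}\Upsilon\ge c_1\qquad\text{if }\|y''\|\le2H\text{ and }2w\le\|y'-e_i\|\le6H.
\end{equation}
Indeed, a term with nonzero derivative has $\|y'-a_{ij}\|\ge u_j$. The angle between $y'-a_{ij}$ and $y'-e_i$ is then at most $30^\circ$, so every term contributes nonnegatively. For some $j$ we have $2u_j\le\|y'-e_i\|\le4u_j$, and that term contributes at least $c_1=\frac{\sqrt3}2\min_{[3/2,9/2]}|\beta'|$.

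\paragraph{The objective and the noise.} On $\cZ^+$, define
\[g=(1-\psi)\lambda\|z\|-\psi\,(w^2+\lambda t)+\kappa\lambda\Upsilon.\]
We have $\psi=1$ on $B(0,w)$, $\|\nabla\psi\|\le C/w$, $\|\nabla^2\psi\|\le C/w^2$, $\|\nabla^2\Upsilon\|\le C/w$ and $\lambda\|z\|\le Cw^2$. Hence $g$ is smooth, with $|g|\le Cw^2$, $\|\nabla g\|\le Cw$ and $\|\nabla^2g\|\le C$.

Let $\omega_j=u_j^2(u_j/H)^{1/4}$ and
\[p_j=\frac{\kappa\lambda u_j}{\omega_j}=\kappa\frac\lambda H\Big(\frac H{u_j}\Big)^{5/4}.\]
Since $u_j\ge\sqrt\lambda$, we have $p_j\le1/2$. A sample is a family of independent signs $X_{ija}\in\{\pm1\}$, with mean $-p_j$ if $a=a_{ij}$ and mean $0$ otherwise. The sample function is
\begin{equation}\label{eq.sample}
g_X=(1-\psi)\lambda\|z\|-\psi\,(w^2+\lambda t)+\sum_{i,j,a}\omega_jX_{ija}B_{ija}.
\end{equation}
Its mean is $g$. At any point, at most $C$ bumps of each scale are nonzero, and $\sum_j\omega_j/u_j^2\le C$. Hence, for every choice of signs, $g_X-g$ has value at most $CH^2$, gradient at most $CH$ and Hessian at most $C$ in norm.

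\begin{lemma}\label{lem.nostat}
Let $\mathcal T$ be the set of points of $\cZ$ on wall $T$ with $\|y''-o_T\|\le10w$. Then $\|\nabla g\|\ge c\lambda$ on $\cZ\setminus\mathcal T$.
\end{lemma}
\begin{proof}
Let $\Theta=w^2+\lambda(\|z\|+t)\ge w^2$, and let $\mathbf t$ be the unit vector along the $t$-axis. Then
\begin{equation}\label{eq.gradg}
\nabla g=\lambda\Big[(1-\psi)\frac z{\|z\|}-\psi\mathbf t+\kappa\nabla\Upsilon\Big]-\Theta\nabla\psi,
\end{equation}
where the first term in the bracket is zero near $z=0$. On stage $i$, we use the direction
\[V=\Big(1,\ r'(t)\frac{y'-e_{i-1}}{\|y'-e_{i-1}\|},\ o'(t)\Big),\]
with middle entry $0$ if $y'=e_{i-1}$. Its $y$-part has norm at most $0.3$, since $r'$ and $o'$ have disjoint supports. By construction, $\partial_V\psi=\sigma'(W-U)Y\le0$. This derivative vanishes off the walls and wherever $W=U$. Let $\iota=\min\{0.1,\kappa c_1/2\}$.

\emph{Case 1: $\psi<\iota$.} For $t\le t_1$, $\psi$ is nonincreasing along rays from the origin and $\Upsilon=0$. So the radial derivative of $g$ is at least $0.9\lambda$. For $t\ge t_1=10\rho$, we have $\inner zV/\|z\|\ge9.7/\sqrt{101}>0.9$. Then \eqref{eq.gradg} gives $\partial_Vg\ge\lambda(0.81-0.1-0.11)>\lambda/2$.

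\emph{Case 2: $\psi>1-\iota$.} For $t\le t_1$, we have $\partial_t\psi\ge0$, so $\partial_tg\le-0.8\lambda$. In a stage, wherever $\partial_V\psi=0$, we have $\partial_Vg\le\lambda(0.11-0.9+0.11)<-\lambda/2$. Points of wall $T$ with $\psi>0$ lie in $\mathcal T$.

What remains is wall $i<T$ with $\|y'-e_i\|>2w$. Since $\psi>0$, the conditions of \eqref{eq.funnel} hold. Clearly $\partial_{V_i}W\le0$. Also $\partial_{V_i}U\le0$: if $\nabla U\ne0$, then $\|y'-e_{i-1}\|>3H>\|e_i-e_{i-1}\|$, so $\inner{y'-e_{i-1}}{y'-e_i}>0$. Thus $\partial_{V_i}\psi\le0$, and $\partial_{V_i}g\ge\lambda(\kappa c_1-\iota)\ge c\lambda$.

\emph{Case 3: $\iota\le\psi\le1-\iota$.} It suffices to show $\|\nabla\psi\|\ge c/w$, because \eqref{eq.gradg} then gives $\|\nabla g\|\ge cw-2\lambda\ge\lambda$.

Suppose a product of at most three of our cutoffs, or their complements, lies in $[\iota/2,1-\iota/2]$. Then every factor is at least $\iota/2$, and some factor is at most $1-\iota/6$. That factor has a derivative of size at least $c/w$ in its own block of variables ($t$, $y'$ or $y''$). If the other factors do not depend on that block, the product does too.

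This argument applies directly for $t\le t_1$. It applies off the walls, where $\psi=UY$ or $\psi=WY$. It also applies on a wall where $W=0$, since there $\nabla W=0$ and $\psi=(1-\sigma)UY$. On a wall where $W>0$, we have $\psi=(1-\sigma(1-W))Y$. If $Y\le1-\iota/2$, differentiate in $y''$. Otherwise $\sigma(1-W)\in[\iota/2,1-\iota]$, and the argument applies to this product.
\end{proof}

\subsection{Transfer to the sphere}
\begin{lemma}\label{lem.embed}
For a suitable $c_0$, there is a smooth embedding $\Phi$ of $\cZ^+$ into the open unit ball of $\R^d$, independent of the hidden parameters, with the following properties.
\begin{enumerate}
\item[(i)] $\|\mathrm D\Phi\|\le C$, $\|(\mathrm D\Phi)^{-1}\|\le C$ and $\|\mathrm D^2\Phi\|\le C/H$.
\item[(ii)] $\Phi$ is linear on $\{t\le7\rho\}$.
\item[(iii)] On $\{t\ge7\rho\}$, the last coordinate satisfies $\Phi_d\ge\rho$ and $\partial_t\Phi_d\ge cH^{d-1}$.
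\end{enumerate}
\end{lemma}
\begin{proof}
Take a cubic grid in $\R^{d-1}$ with spacing $C_2H$, an even number of vertices per side, and diameter between $1/4$ and $1/2$. It has a Hamiltonian cycle. Round all corners in the same smooth way within distance $C_2H/4$ of the vertices. This gives a closed unit-speed curve $\Gamma$ of length $\ell\asymp H^{2-d}$, which we parametrize periodically. Translate so that $\Gamma(0)=0$ is the midpoint of an edge.

Up to congruence, the curve has finitely many local shapes at scale $C_2H$. So for a large constant $C_2$, its normal discs of radius $6\rho$ are disjoint, $\|\Gamma''\|\le1/(12\rho)$, $\|\Gamma'''\|\le C/H^2$, and $\Gamma$ is straight for $|t|\le7\rho$. Let $\nu_1(t),\dots,\nu_{d-2}(t)$ be an orthonormal normal frame with $\nu_m'=-\inner{\nu_m}{\Gamma''}\Gamma'$. It need not be periodic.

Choose a smooth $\vartheta$ with $\vartheta(t)=t$ for $t\le7\rho$ and $|\vartheta''|\le C/H$, whose derivative decreases to $13\rho/\ell\asymp H^{d-1}$ on $[7\rho,8\rho]$ and is constant afterwards. Set
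\[\Phi(t,y)=\Big(\Gamma(t)+\sum_{m\le d-2}y_m\nu_m(t),\ \ \vartheta(t)+y_{d-1}\Big).\]
Suppose two points have images with the same first $d-1$ coordinates. Then their $t$-coordinates differ by a multiple of $\ell$. If the multiple is nonzero, the last coordinates of the images differ by at least $13\rho-12\rho>0$. Hence $\Phi$ is injective.

The columns of $\mathrm D\Phi$ are $(\nu_m,0)$, $(0,1)$ and $(s\Gamma',\vartheta')$ with $s\in[1/2,3/2]$. Properties (i)--(iii) follow. Finally, $|\Phi_d|\le C(H+TH^d)\le1/4$ when $c_0$ is small, so the image lies in the open unit ball.
\end{proof}

We extend $g$ without creating stationary points. Let $A=C_3w^2$ and
\[b(x)=\lambda\|x\|+A\Big(1+\sqrt{x_d^2+H^2}\Big),\qquad x\in\R^d.\]
The radial derivative of $b$ is at least $\lambda$. For a large constant $C_3$, we have $b\circ\Phi\ge g$ on $\cZ^+$. By (iii), we also have $\partial_t(b\circ\Phi)\ge cAH^{d-1}-C\lambda\ge\lambda$ for $t\ge7\rho$. The cutoff
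\[\Psi(z)=\beta(\|y\|/\rho)\,\beta(-t/\rho)\,\beta\big(1+(t-t_{T+1})/\rho\big)\]
equals $1$ on $\cZ$ and is supported in the interior of $\cZ^+$. On the unit ball, define $f_0$ by $f_0\circ\Phi=(1-\Psi)\,b\circ\Phi+\Psi g$ on $\cZ^+$, and by $f_0=b$ elsewhere.

On $\cZ^+\setminus\cZ$ we have $g=\lambda\|z\|$. There, take the direction $z/\|z\|$ if $t\le7\rho$, and $\mathbf t$ otherwise. Along it, $\Psi$ is nonincreasing, while $g$ and $b\circ\Phi$ both increase at rate at least $c\lambda$. For $t\le7\rho$ this uses (ii). Since $b\circ\Phi\ge g$, the function $f_0\circ\Phi$ also increases at rate at least $c\lambda$.

For $1\le\|x\|\le3$, put
\[f_0(x)=\big(1-\varphi(\|x\|-1)\big)b(x)+\varphi(\|x\|-1)\,4A\|x\|.\]
Here $b\le4A\|x\|$, so the radial derivative is again at least $\lambda$. Together with Lemma \ref{lem.nostat}, this gives $\|\nabla f_0\|\ge c\lambda$ on $B(0,3)\setminus\Phi(\mathcal T)$. Also $|f_0|\le Cw^2$.

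Define the sample function $F_0$ in the same way, with $g_X$ in place of $g$. Its value and first two derivatives are bounded by $C$. On $\Phi(\cZ)$, this follows from (i) and the bounds $\|\nabla g_X\|\le CH$ and $\|\nabla^2g_X\|\le C$. Outside $\Phi(\cZ)$ we have $\|x\|\ge cH$, and all second derivatives are at most $Cw^2/H^2\le C$.

Identify $B(0,3)$ with the southern hemisphere of $\mathbb S^d$ by rescaled geodesic polar coordinates. Set $F=F_0-12A$ there, and extend by $F(-x)=-F(x)$. Near the equator $F$ is a multiple of the latitude, so the extension is smooth. This reflection hides the maximum of the objective along with its minimum. Finally, extend to $\R^{d+1}$ as $\varphi(4\|x\|-1)F(x/\|x\|)$, and divide by a constant so that $l=\chi=1$. The resulting instance satisfies, for constants $c_4,C_4>0$,
\begin{equation}\label{eq.instance}
\max_\cM f-f^*\le C_4w^2,\qquad\|\grad f\|\ge c_4\lambda\ \text{ outside the two copies of }\mathcal T.
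\end{equation}

\subsection{The information bound}
Each evaluation of $F$ either is known in advance or is a known function of $g_X(z)$ at a known point $z\in\cZ$. By \eqref{eq.sample}, we only help the algorithm if we answer with $\psi(z)$ and all signs $X_{ija}$ of the chosen sample for which $B_{ija}(z)\ne0$. We count the output as one more query.

\begin{lemma}\label{lem.info}
For a small constant $c>0$, an algorithm making at most $N\le c\lambda^{-2}H^{2-d}$ queries hits $\mathcal T$ with probability at most $0.3$. The probability includes the hidden parameters.
\end{lemma}
\begin{proof}
By averaging, we may fix the internal randomness of the algorithm. Some stage $i<T$ receives at most $N/(T-1)$ queries in expectation. Fix this $i$, and halt the algorithm before it exceeds $n_0=10N/(T-1)$ queries in that stage. By Markov's inequality, this lowers the probability of hitting $\mathcal T$ by at most $0.1$. Note that $n_0\lambda^2/H^2\le CN\lambda^2H^{d-2}$.

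Call a query \emph{revealing} if it lies in stage $i$ with $\|y'-e_i\|\le10w$, or in a later stage with $\|y''-o(t)\|\le10w$. Every query in $\mathcal T$ is revealing. We compare three joint laws of the hidden parameters and the transcript.
\begin{itemize}
\item $\mathbb P_1$ is the true law.
\item Under $\mathbb P_2$, the oracle replaces $\psi$ by $(1-\sigma)U\beta(\|y''-o_i\|/2w)$ on stage $i$, and by $0$ on later stages.
\item Under $\mathbb P_3$, in addition, all signs of stage $i$ have mean zero.
\end{itemize}
On stage $i$, $o(t)=o_i$ whenever $\sigma<1$. So the first two oracles agree on all queries that are not revealing. Hence the probability of making a revealing query is the same under $\mathbb P_1$ and $\mathbb P_2$.

Under $\mathbb P_3$, the transcript is independent of $(e_i,o_{i+1},\dots,o_{T+1})$. In a later stage, $o(t)$ is a convex combination of two of these offsets, one of which has weight at least $1/2$. A union bound and \eqref{eq.k} give
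\[\mathbb P_3(\text{some query is revealing})\le n_0(10w/H)^k+N(20w/H)^{k'}\le CN\lambda^2H^{d-2}.\]

The laws $\mathbb P_2$ and $\mathbb P_3$ differ only in the signs $X_{ija_{ij}}$. The first observation of such a sign in a given sample adds $-\frac12\ln(1-p_j^2)\le p_j^2$ to $\mathrm{KL}(\mathbb P_3\|\mathbb P_2)$. Repeated observations add nothing. A query observes this sign only if it lies in stage $i$ and $\|y'-e_i\|\le6u_j$. Given the transcript, the latter has $\mathbb P_3$-probability at most $\min\{1,(6u_j/H)^k\}\le(6u_j/H)^3$. The chain rule therefore yields
\[\mathrm{KL}(\mathbb P_3\|\mathbb P_2)\le n_0\sum_j\Big(\frac{6u_j}H\Big)^3p_j^2\le Cn_0\frac{\lambda^2}{H^2}\sum_j\Big(\frac{u_j}H\Big)^{1/2}\le CN\lambda^2H^{d-2}.\]
For small $c$, a revealing query has $\mathbb P_3$-probability at most $0.1$. By Pinsker's inequality, it has $\mathbb P_2$-probability at most $0.2$. Adding the loss of $0.1$ from halting proves the lemma.
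\end{proof}

\subsection{Proof of Theorem \ref{thm.lower}}
(ii) Take $\lambda=2\epsilon/c_4$, $w^2=\Delta/C_4$ and $H=(\lambda/w^2)^{1/(d-1)}$. The condition $\Delta\ge C\epsilon$ makes $H$ small enough. After substituting for $H$, condition \eqref{eq.regime} becomes $w^2\le\lambda^{(12d-20)/(d^2+d-10)}$, which follows from the upper bound on $\Delta$.

By \eqref{eq.instance}, every choice of the hidden parameters gives an admissible instance, and all its $\epsilon$-stationary points correspond to points of $\mathcal T$. By Lemma \ref{lem.info}, an algorithm that solves all these instances needs at least $c\lambda^{-2}H^{2-d}-1$ evaluations. This is of order $\epsilon^{-2}(\Delta/\epsilon)^{(d-2)/(d-1)}$.

(iii) Take the largest $\Delta$ allowed in (ii), and use $1-\frac{12d-20}{d^2+d-10}=\frac{(d-1)(d-10)}{d^2+d-10}>0$.

(i) Let $\epsilon\le1/16$ and $F(x,X)=(x_1+Xx_2)/2$, where $X$ is a sign with mean $8\epsilon$ or $-8\epsilon$. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. If $x$ were $\epsilon$-stationary for both means, then $\|\Pi_x\mathbf e_1\|\le2\epsilon$ and $\|\Pi_x\mathbf e_2\|\le1/4$. This is impossible, since $\|\Pi_x\mathbf e_1\|^2+\|\Pi_x\mathbf e_2\|^2=2-x_1^2-x_2^2\ge1$. An algorithm that solves both instances therefore distinguishes the two coins with probability $2/3$. Their relative entropy is $\cO(\epsilon^2)$, so by Pinsker's inequality this takes $c\epsilon^{-2}$ samples.\qed

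\end{document}
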